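\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Search on a Binary Tree with Unreliable Signals:\\
A Short Proof by Counting Wrong Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hider selects a leaf of a rooted binary tree, and a Searcher looks for him
depth-first. At each branch node on the way to him, a signal names the correct
branch with probability $p>1/2$. Alpern and Lidbetter solved this zero-sum game,
whose payoff is the search time, by an induction that analyzes a matrix game at
every branch node. We give a shorter proof of their theorem from a single
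formula. The expected search time is the time taken by a Searcher who obeys every
signal, plus one correction for each branch node above the Hider. Against the
proposed hiding distribution, each correction has nonnegative mean. Under the
proposed search strategy, the corrections telescope. This gives the value and both
optimal strategies. The same argument solves the depth-first game when travel
times depend on direction.
\end{abstract}

\noindent\textbf{Keywords:} search games, zero-sum games, trees, noisy signals

\section{Introduction}

Games in which a Searcher minimizes the time to reach a stationary Hider go back
to \citet{Isaacs}. On a rooted tree of total length $\mu$, \citet{Gal79} showed
that the value is $\mu$. \citet{AL25} added noisy information. Their Searcher
moves depth-first on a binary tree, and at each branch node above the Hider she is
told which branch he is in. The report is true with probability $p>1/2$ and false
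with probability $q=1-p$. They proved that the value is
\[
2q\mu+(p-q)D_Q,
\]
where $D_Q$ is the mean distance from the root to the Hider under a recursively
defined optimal distribution $\bar\lambda$ on the leaves. They also gave an
optimal Searcher strategy, which obeys the signals except for a bias towards one
\emph{favored} branch at each node.

The purpose of this paper is to prove their theorem more simply. We begin with a
Searcher who obeys every signal. If the Hider is at distance $d$ from the root,
she walks the path to him once, and she wastes a round trip in each side branch
with probability $q$. The side branches have total length $\mu-d$, so her expected
time is
\[
d+2q(\mu-d)=2q\mu+(p-q)d.
\]
The value is thus just the mean time of the obedient Searcher against
$\bar\lambda$. Two things remain to be checked: disobedience cannot lower this
mean, and the biases make every leaf cost exactly this mean. Both are short
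calculations from one formula, Proposition~\ref{prop:time}.

The original proof is an induction on the number of arcs. Its main step sets up a
$2\times4$ matrix game and removes a dominated column. It then finds the slopes of
the three remaining payoff lines, two of them with the help of Gal's upper bound,
and compares their intersections to locate the maximum of the lower envelope.
Finally it evaluates that maximum and solves an indifference equation. None of
these steps is needed below, and no outside result is used. The theorem and the
two strategies belong to Alpern and Lidbetter. What we contribute is the proof,
together with two by-products (Corollaries~\ref{cor:unique}
and~\ref{cor:speed}).

\section{Literature Review}

The only earlier proof of the theorem known to us is that of \citet{AL25}. Our
comparisons refer to the arXiv version of their paper, where the result is
Theorem~7. Their payoff matrix already records the cost of a wrong turn at a
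single node. We add these costs along the whole path before doing any
optimization.

Other ingredients also have precedents. The Hider of \citet{Gal79} weights
branches by their lengths, so that the order of searching them is irrelevant, and
our lower bound is a noisy version of that cancellation. Biased depth-first
strategies appear in \citet{Alpern10} and \citet{AL14}, on trees with asymmetric
travel times. The latter paper gives a direct derivation of the value in terms of
the tour time and an average over the leaves. For binary trees with randomly
available arcs, \citet{GS} likewise pair an equalizing biased search with an
equalizing hiding distribution. The telescoping sum we use is the standard
decomposition of a random variable into increments of its conditional
expectations (the Doob martingale).

Unreliable directions are studied in different models by \citet{BFKR} and
\citet{Alpern23}, and for competing Searchers by \citet{AB26}. \citet{ALP}
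consider search games with predictions that carry no probabilistic guarantee. For
general background, see \citet{AG03}.

\section{Illustration of the Main Result}

The mechanism of the proof can be seen in the running example of \citet{AL25}.

\begin{example}
Take $p=2/3$ and a tree with root $O$ whose arcs $OR$, $OA$, $AL_1$, $AL_2$ have
lengths $4$, $1$, $2$, $3$. The favored branches are $OR$, with bias $1/112$, and
$AL_2$, with bias $1/16$. The table shows the obedient Searcher's expected time to
each leaf, and the change caused by each bias.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
Leaf & $\bar\lambda$ & Obedient time & Correction at $O$ & Correction at $A$ & Total\\
\hline
$R$   & $16/28$ & $8$    & $-1/28$ & $0$     & $223/28$\\
$L_2$ & $9/28$  & $8$    & $1/21$  & $-1/12$ & $223/28$\\
$L_1$ & $3/28$  & $23/3$ & $1/21$  & $1/4$   & $223/28$
\end{tabular}
\end{center}
Each column of corrections has mean zero under $\bar\lambda$. Along each row, the
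corrections move the obedient time to its overall mean $223/28$, which is the
value of the game.
\end{example}

\section{Formal Description of the Model}

Let $Q$ be a finite tree with root $O$, distance $d$ and total length $\mu$. Every
node is either a \emph{leaf} or a \emph{branch node} with two children, except
that $O$ may have one child. Leaf arcs have positive length, and other arcs may
have length zero. The two \emph{branches} at a branch node $j$ each consist of an
arc from $j$ to a child and everything below that child. We regard them as rooted
at $j$, and denote them by $Q_1,Q_2$ and their lengths by $\mu_1,\mu_2$, leaving
$j$ implicit. We write $j\prec v$, and say that $j$ is \emph{above} the leaf $v$,
if $j$ is a branch node on the path from $O$ to $v$.

Fix $1/2<p\le1$ and put $q=1-p$. In the game $G(Q,O,p)$ the Hider chooses a leaf
$v$, and the Searcher makes a unit speed depth-first tour from $O$. Both
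restrictions are part of the model of \citet{AL25}. On first reaching a branch
node $j$, she receives a signal naming one of its branches and then decides which
to search first. If $j\prec v$, the signal names the branch containing $v$ with
probability $p$. Otherwise its distribution is arbitrary. The payoff to the Hider
is $T(S,v)$, the expected time for her strategy $S$ to reach $v$.

Her decision at $j$ is a function of the signal there and of her private
randomization, which may be correlated across nodes. For a Hider below $j$, put
\[
a_j=\Pr(\text{she would disobey a signal for }Q_1),\qquad
b_j=\Pr(\text{she would disobey a signal for }Q_2).
\]
These numbers do not depend on which leaf below $j$ he occupies. This is the only
property of her strategy that we use.

We may also let her use earlier signals, provided that the signals are independent
given $v$, and that each node has a fixed signal distribution for the case that it
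is not above $v$. Indeed, what she has seen before reaching $j$ then has the same
distribution for all leaves below $j$, and is independent of the signal at $j$. So
$a_j$ and $b_j$ are again well defined.

\section{Solution of the Game}\label{sec:solution}

We first recall the hiding distribution of \citet{AL25}, described as the endpoint
of a random walk.

\begin{definition}\label{def:walk}
The \emph{descent} is a random walk that moves away from $O$ until it reaches a
leaf. At a branch node it enters
\begin{equation}\label{eq:walk}
Q_1\text{ with probability }\frac{p\mu_1}{w},\qquad
Q_2\text{ with probability }\frac{q\mu_2}{w},\qquad
\text{where } w=p\mu_1+q\mu_2 .
\end{equation}
The \emph{mean depth} $D_R$ of a branch $R$, or of $R=Q$, is the expected length
of the descent within $R$ from its root to a leaf. The branches at each node are
labeled so that $D_{Q_1}\ge D_{Q_2}$, with ties broken arbitrarily, and $Q_1$ is
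called \emph{favored}. These labels are assigned from the leaves upwards, since
$D_{Q_1}$ and $D_{Q_2}$ depend only on labels at lower nodes. We write
$\bar\lambda$ for the distribution of the last node of the descent from $O$.
\end{definition}

The proof rests on the following expression for the payoff.

\begin{proposition}\label{prop:time}
For every Searcher strategy $S$ and every leaf $v$,
\begin{equation}\label{eq:time}
T(S,v)=F(v)+\sum_{j\prec v}c_j(v),
\end{equation}
where
\[
F(v)=2q\mu+(p-q)\,d(O,v),\qquad
c_j(v)=\begin{cases}
2\mu_2\,(pa_j-qb_j) & \text{if } v\in Q_1,\\
2\mu_1\,(pb_j-qa_j) & \text{if } v\in Q_2.
\end{cases}
\]
\end{proposition}

\begin{proof}
For $j\prec v$, let $m_j$ be the length of the branch at $j$ that does not contain
$v$. The search time is $d(O,v)$, plus $2m_j$ for each $j\prec v$ at which that
branch is searched first. Such a wrong turn comes from obeying a false signal or
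disobeying a true one, so its probability is
\[
q(1-b_j)+pa_j\quad\text{if }v\in Q_1,\qquad
q(1-a_j)+pb_j\quad\text{if }v\in Q_2.
\]
In both cases the expected loss at $j$ is $2qm_j+c_j(v)$. Now sum over $j$, using
$\sum_{j\prec v}m_j=\mu-d(O,v)$ and $1-2q=p-q$.
\end{proof}

\begin{theorem}[\citealp{AL25}]\label{thm:main}
In the depth-first game $G(Q,O,p)$, with $1/2<p\le 1$, the following hold.
\begin{enumerate}[(i)]
\item The value is $V=2q\mu+(p-q)D_Q$.
\item The distribution $\bar\lambda$ is an optimal Hider strategy.
\item The following Searcher strategy $S^*$ is optimal. At each branch node $j$
she takes the favored branch first, regardless of the signal, with probability
\[
\beta_j=\frac{(p-q)(D_{Q_1}-D_{Q_2})}{2(p\mu_1+q\mu_2)},
\]
and otherwise she obeys the signal.
\end{enumerate}
\end{theorem}

\begin{proof}
Extend $F$ to all nodes by letting $F(j)$ be the expected value of $F$ at the leaf
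reached by the descent from $j$. Then $F(O)=2q\mu+(p-q)D_Q$. It suffices to show
that each player's strategy guarantees $F(O)$.

\smallskip
\emph{The Hider.} Fix any $S$ and draw $v$ from $\bar\lambda$. The first term of
\eqref{eq:time} has mean $F(O)$. By \eqref{eq:walk}, for a descent passing through
$j$, the mean of $c_j(v)$ is
\begin{equation}\label{eq:mean}
\frac{2\mu_1\mu_2}{w}\Bigl[p(pa_j-qb_j)+q(pb_j-qa_j)\Bigr]
=\frac{2\mu_1\mu_2}{w}\,(p^2-q^2)\,a_j\ \ge\ 0.
\end{equation}
So the expected search time is at least $F(O)$.

\smallskip
\emph{The Searcher.} Each $\beta_j$ is a probability, since
$0\le D_{Q_1}-D_{Q_2}\le\mu_1$ and $0\le p-q\le p$. Under $S^*$ we have $a_j=0$
and $b_j=\beta_j$. Let $j_1\in Q_1$ and $j_2\in Q_2$ be the children of $j$. By
the definitions of $F$ and $\beta_j$,
\[
F(j_1)-F(j_2)=(p-q)(D_{Q_1}-D_{Q_2})=2w\beta_j .
\]
Since $F(j)$ is the average of $F(j_1)$ and $F(j_2)$ with the weights
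\eqref{eq:walk}, it follows that
\[
F(j)-F(j_1)=-2q\mu_2\beta_j,\qquad F(j)-F(j_2)=2p\mu_1\beta_j .
\]
These are exactly the values of $c_j(v)$ for $v\in Q_1$ and for $v\in Q_2$. Thus
the sum in \eqref{eq:time} telescopes along the path from $O$ to $v$, giving
$F(O)-F(v)$. (If $O$ has one child, $F$ takes the same value at both.) Hence
$T(S^*,v)=F(O)$ for every leaf $v$.
\end{proof}

The cancellation of $b_j$ in \eqref{eq:mean} explains the form of the solution.
Against $\bar\lambda$, it costs nothing to disobey a signal for the unfavored
branch, so the Searcher is free to use $b_j$ to equalize the leaves. For $p<1$,
she has no other way to play optimally.

\begin{corollary}\label{cor:unique}
If $1/2<p<1$, a Searcher strategy in $G(Q,O,p)$ is optimal if and only if $a_j=0$
and $b_j=\beta_j$ at every branch node.
\end{corollary}

\begin{proof}
The condition is sufficient by \eqref{eq:time}. Conversely, let $S$ be optimal.
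Since $\bar\lambda$ gives positive probability to every leaf, \eqref{eq:mean}
forces $a_j=0$ for all $j$, and $T(S,v)=V$ for all $v$. Suppose that
$b_j\ne\beta_j$ for some $j$, and choose such a $j$ with no other below it. Take
leaves $v_1\in Q_1$ and $v_2\in Q_2$. Nodes higher than $j$ contribute equally to
the times for $v_1$ and $v_2$, and nodes lower than $j$ contribute the same under
$S$ as under $S^*$. Since $T(S^*,v_1)=T(S^*,v_2)$, we get
$T(S,v_2)-T(S,v_1)=2w(b_j-\beta_j)\ne0$, a contradiction.
\end{proof}

\section{Application to Variable Speed Trees}

\citet{AL25} close by proposing a version of their game in which travel times
depend on direction. With the Hider still at a leaf and the Searcher still
depth-first, the proof above covers it.

Give each arc a nonnegative outward time and a nonnegative return time, with
positive sum on leaf arcs. Define the length of an arc as the average of its two
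times, so that touring a branch $Q_i$ still takes $2\mu_i$. For a leaf $v$ of $R$,
let $t^+(v)$ and $t^-(v)$ be the times from the root of $R$ to $v$ and from $v$
back to that root. In Definition~\ref{def:walk}, replace $D_R$ by $H_R$, the mean
of $pt^+(v)-qt^-(v)$ over the descent within $R$. The favored branch now satisfies
$H_{Q_1}\ge H_{Q_2}$.

\begin{corollary}\label{cor:speed}
For $1/2\le p\le1$, the depth-first game with a Hider at the leaves of a variable
speed binary tree has value $2q\mu+H_Q$. The distribution $\bar\lambda$ is
optimal, as is the strategy $S^*$ with biases $\beta_j=(H_{Q_1}-H_{Q_2})/(2w)$.
\end{corollary}

\begin{proof}
Measure $t^\pm$ from $O$. The direct path to $v$ takes time $t^+(v)$, and
$\sum_{j\prec v}2m_j=2\mu-t^+(v)-t^-(v)$. So \eqref{eq:time} holds with the same
$c_j$ and with $F(v)=2q\mu+pt^+(v)-qt^-(v)$. Each $\beta_j$ lies in $[0,1]$,
because $-2q\mu_2\le H_{Q_2}\le H_{Q_1}\le2p\mu_1$. Since times add along paths,
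$F(j_1)-F(j_2)=H_{Q_1}-H_{Q_2}=2w\beta_j$. The rest of the proof of
Theorem~\ref{thm:main}, which needs only $p\ge q$, is unchanged.
\end{proof}

At $p=1/2$ this value is half the tour time plus half the mean of $t^+-t^-$, in
agreement with the formula of \citet{AL14} for trees without signals.

\section{Conclusion}

Counting wrong turns along the path to the Hider reduces the theorem of Alpern and
Lidbetter to one cancellation and one telescoping sum. The count depends on the
Searcher finishing every branch she enters. It does not address a Searcher who may
abandon a branch after reading the signals inside it. For that game, one would
also have to specify how signals behave away from the path to the Hider.

\begin{thebibliography}{99}

\bibitem[Alpern(2010)]{Alpern10}
Alpern S (2010) Search games on trees with asymmetric travel times.
\emph{SIAM J. Control Optim.} 48(8):5547--5563.

\bibitem[Alpern(2023)]{Alpern23}
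Alpern S (2023) The faulty satnav (GPS) problem: Search for home in networks with
unreliable directions. \emph{Theoret. Comput. Sci.} 975:114109.

\bibitem[Alpern and Broom(2026)]{AB26}
Alpern S, Broom M (2026) Competitive search with a faulty satnav (GPS): When
probability matching is rational. arXiv:2605.19440.

\bibitem[Alpern and Gal(2003)]{AG03}
Alpern S, Gal S (2003) \emph{The Theory of Search Games and Rendezvous} (Kluwer,
Boston).

\bibitem[Alpern and Lidbetter(2014)]{AL14}
Alpern S, Lidbetter T (2014) Searching a variable speed network.
\emph{Math. Oper. Res.} 39(3):697--711.

\bibitem[Alpern and Lidbetter(2025)]{AL25}
Alpern S, Lidbetter T (2025) Search for an immobile Hider on a binary tree with
unreliable locational information. \emph{Oper. Res.} 73(2):583--594. Preprint
arXiv:2303.13378 (2023).

\bibitem[Angelopoulos et al.(2024)]{ALP}
Angelopoulos S, Lidbetter T, Panagiotou K (2024) Search games with predictions.
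arXiv:2401.01149.

\bibitem[Boczkowski et al.(2016)]{BFKR}
Boczkowski L, Feige U, Korman A, Rodeh Y (2016) Searching trees with permanently
noisy advice: Walking and query algorithms. arXiv:1611.01403.

\bibitem[Gal(1979)]{Gal79}
Gal S (1979) Search games with mobile and immobile hider.
\emph{SIAM J. Control Optim.} 17(1):99--122.

\bibitem[Garrec and Scarsini(2019)]{GS}
Garrec T, Scarsini M (2019) Search for an immobile hider on a stochastic network.
arXiv:1904.12852.

\bibitem[Isaacs(1965)]{Isaacs}
Isaacs R (1965) \emph{Differential Games} (Wiley, New York).

\end{thebibliography}

\end{document}
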